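# Clipping and Normalization Cannot Replace Error Feedback: Tight Lower Bounds for Private Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most differentially private training methods apply a bounded operator to each gradient, add noise, and leave the rest to the server. Recent methods also use error feedback, which gives each client a private memory. We ask whether a better operator or a better server could replace this memory, and we determine the exact cost of doing without it.

Let $\rho$ be the usual privacy noise level. For smooth non-convex losses with arbitrary heterogeneity, in high dimension, the best gradient norm attainable by methods of the DP-SGD type is $\Theta(\rho^{1/3})$. Error feedback attains $O(\rho^{1/2})$. With bounded gradients, the best rate of these methods is $\Theta(\rho^{1/2})$, so the classical guarantee for private gradient descent is optimal for the whole family.

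The lower bounds allow any server algorithm. When locally privatized messages are summed, they hold for every bounded operator. In the central model, they hold for clipping and normalization with adaptive thresholds, centers and preconditioners. They follow from a general theorem: finding an $\eta$-stationary point in dimension $d$ requires $\Omega(d^2/\eta^4)$ Fisher information about the queried gradients.

## 1 Introduction

In federated learning, many clients train one model by exchanging updates with a server. To make the updates differentially private (DP), one must bound their size. DP-SGD (Abadi et al., 2016) does this by clipping gradients. Many refinements exist, including adaptive thresholds (Andrew et al., 2021), smoothed normalization (Yang et al., 2022; Bu et al., 2023) and correlated noise (Kairouz et al., 2021). In all of them, the quantity being privatized is a function of one current gradient and of information the server already has. We call such methods *memoryless*.

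Shulgin et al. (2025a) proposed a different design, α-NormEC. Each client keeps an estimate of its own gradient and normalizes only the correction to that estimate. This use of error feedback yields a utility bound that needs neither bounded gradients nor bounded heterogeneity.

The case for error feedback rests on examples in which a particular operator, with a particular parameter, stalls. Such examples do not exclude a different threshold, a different operator, or a server that filters the noise more cleverly. This leaves a basic question:

> *Does error feedback improve the privacy–utility trade-off itself, or could a well-designed variant of DP-SGD do equally well?*

We show that it improves the exponent of the trade-off.

### 1.1 Contributions

The noise level $\rho$ is defined in Section 3.3. For $n$ clients it is of order $\sqrt{d\log(1/\delta)}/(\sqrt n\,\epsilon)$ in the local model and $\sqrt{d\log(1/\delta)}/(n\epsilon)$ in the central model.

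**• The information cost of a stationary point.** In Section 4, we consider algorithms that observe gradients through noisy channels of their own choosing. We prove a lower bound on the total Fisher information they need, with the optimal dependence on both dimension and accuracy.

**• The exact trade-off of DP-SGD and its variants.** In Section 5, we prove the lower bounds in Table 1 for three broad classes of memoryless methods. Plain clipping matches them up to an absolute constant. In these classes, no other operator or server optimizer has a better worst-case rate.

**• A separation due to private memory.** Error feedback beats the lower bound under smoothness alone. The bound still applies when the memory is computed from the noisy messages. The gain therefore comes from a memory that the server does not know.

**• The limit of the separation.** Some restriction on the methods is unavoidable. We show that oscillating operators, combined with repeated messages from identifiable clients, let the server imitate client memory.

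| Assumption on the losses | Memoryless methods (this paper) | Private memory or gradient differences |
|---|---|---|
| Smoothness only | $\Theta(\rho^{1/3})$ | $O(\rho^{1/2})$ (Shulgin et al., 2025a; Proposition 1) |
| Smoothness and bounded gradients | $\Theta(\rho^{1/2})$ | $O(\rho^{2/3})$ (Arora et al., 2023, central model) |

*Table 1: Expected gradient norm with all problem constants set to one. Corollary 2 gives the precise statement.*

## 2 Related Work

**Clipping and normalization.** Chen et al. (2020) and Koloskova et al. (2023) show that clipping at a given threshold leaves a bias. Shulgin et al. (2025a, Example 1) give a similar example for normalization. These results concern fixed update rules. Ours allow the operator and the server to be optimized together.

**Error feedback.** EF21 (Richtárik et al., 2021) was combined with clipping by Khirirat et al. (2023) and with smoothed normalization by Shulgin et al. (2025a, 2025b). The bound for α-NormEC scales as $\rho^{1/2}$, together with terms that depend on how the memory is initialized. Islamov et al. (2025) allow stochastic gradients and obtain gradient norm $\tilde O(\rho^{1/3})$ for $\rho\le1$.

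**Private optimization methods.** With bounded gradients, private gradient descent attains $O(\rho^{1/2})$ (Wang et al., 2017). Privatizing gradient differences improves the exponent to $2/3$ (Tran and Cutkosky, 2022; Arora et al., 2023; Murata and Suzuki, 2023). Lowy et al. (2024) improve on this in low dimension. The lower bound of Arora et al. (2023) holds for all private algorithms but is of order $\rho$, so it does not separate these families. Lowy et al. (2023) note that non-private lower bounds transfer poorly because they need very high dimension.

**Non-private lower bounds.** Our gated terms follow the chain construction of Carmon et al. (2020). Arjevani et al. (2023) prove an $\eta^{-4}$ bound for stochastic gradients and an $\eta^{-3}$ bound for smooth stochastic gradients. They ask which is correct in the smooth case when each sample is evaluated only once. Drori and Shamir (2020) give lower bounds for SGD itself.

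When the variance grows with distance, Fazla et al. (2026) obtain $\eta^{-6}$ in general and $\eta^{-4}$ for smooth stochastic gradients. We borrow the idea of placing the hard region far from the starting point. Lower bounds for exact oracles in fixed dimension appear in Ou and Paudice (2027).

**Information constraints.** Acharya et al. (2021) study convex optimization when each gradient passes through a private channel. We use the Fisher information calculation of Barnes et al. (2020) for such channels. We convert Fisher information into mutual information by a log-Sobolev inequality, as in Aras et al. (2019).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed. All maps are measurable, and $0/0=0$.

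### 3.2 Problem Formulation

Client $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The goal is a point at which $f=\frac1n\sum_{i=1}^n f_i$ has a small gradient. Two problems are neighbors if they differ in one client's loss.

**Assumption 1.** Each $f_i$ is $L$-smooth. At a given point $x^0$, we have $f(x^0)-\inf f\le\Delta$ and $\|\nabla f_i(x^0)\|\le R$ for all $i$.

Some results also use the following stronger condition.

**Assumption 2.** $\|\nabla f_i(x)\|\le R$ for all $i$ and all $x$.

We write $S=\sqrt{L\Delta}$. Smoothness gives $\|\nabla f(x^0)\|\le\sqrt2\,S$, so an error of order $S$ is trivial.

### 3.3 DP-SGD and Memoryless Methods

A *memoryless method* runs for a finite number $K$ of rounds and outputs a point $\hat x$. In round $k$, the server chooses a point $x^k$, weights $\beta_i^k\ge0$, and operators $\Psi_i^k$ from $\mathbb R^d$ to the unit ball of some Euclidean space. These choices and the output may depend in any way on earlier messages and on the server's own randomness.

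The server then receives the following, where the $\xi$'s are independent standard Gaussian vectors:

$$
\begin{aligned}
\text{local model:}\quad & Y_i^k=\beta_i^k\Psi_i^k(\nabla f_i(x^k))+\xi_i^k\ \text{ for each } i, && \sum_{k}\sum_i(\beta_i^k)^2\le n\mu^2,\\
\text{central model:}\quad & Y^k=\sum_i\beta_i^k\Psi_i^k(\nabla f_i(x^k))+\xi^k, && \sum_k\Big(\sum_i\beta_i^k\Big)^2\le n^2\mu^2 .
\end{aligned}\tag{1}
$$

The budget on the right must hold for every sequence of messages. Define

$$
\rho=\frac{\sqrt d}{\sqrt n\,\mu}\ \ \text{(local)},\qquad \rho=\frac{\sqrt d}{n\mu}\ \ \text{(central)},
$$

so that both budgets equal $d/\rho^2$.

The budgets cover the standard noise calibrations. With fixed weights, the per-client condition $\sum_k(\beta_i^k)^2\le\mu^2$ gives $(\epsilon,\delta)$-DP for $\epsilon=2\mu^2+2\mu\sqrt{2\ln(1/\delta)}$ (Bun and Steinke, 2016). It implies both budgets.

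The central budget also allows amplification by sampling. With batch size $B$ and noise multiplier $\sigma_{\rm DP}$, it reads $\sigma_{\rm DP}\ge(B/n)\sqrt K/\mu$. This is the calibration of Abadi et al. (2016), with $\mu$ of order $\epsilon/\sqrt{\ln(1/\delta)}$.

Call a map $N$ into the unit ball *regular* if

$$
\|N(a)-N(a')\|\le\frac{2\|a-a'\|}{\max\{\|a\|,\|a'\|\}}. \tag{2}
$$

This holds for $N(a)=a/\varphi(\|a\|)$ whenever $\varphi$ is $1$-Lipschitz and $\varphi(r)\ge r$. Rescaled clipping has $\varphi(r)=\max\{\tau,r\}$, and smoothed normalization has $\varphi(r)=\alpha+r$ with $\alpha\ge0$.

Our lower bounds hold in each of three settings.

- **(A) Summed messages.** The model is local and the server uses only $\sum_iY_i^k$. The operators are arbitrary.
- **(B) Regular operators.** The model is local or central, and $\Psi_i^k(g)=N_i^k(A_i^k(g-h_i^k))$ with $N_i^k$ regular. The list of all $x^k,A_i^k,h_i^k$ is $(\epsilon,\delta)$-DP with $\delta\le1/(8n)$. Each matrix satisfies $\|A_i^k\|_F^2/\|A_i^k\|^2\ge8(\epsilon+\ln(8nK))$.
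- **(C) One message per client.** Each client is queried at most once. In place of (1), it applies to its gradient any $\epsilon$-DP local randomizer chosen by the server. We use the local value of $\rho$ with $\mu=\epsilon$.

Setting (A) includes signs, sparsification, and the indicator queries of adaptive clipping. Setting (B) includes minibatch DP-SGD, preconditioning, and control variates computed from noisy messages. It also includes per-layer clipping of sufficiently large layers, since each layer can be treated as its own round. For $A_i^k=I$, its matrix condition permits exponentially many rounds in $d$.

### 3.4 Error Feedback Mechanism

We first record the two upper bounds to be compared. Let $\mathrm{Clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$, and start from $x^1=x^0$ and $g_i^0=\hat g^0=0$. In round $k$, client $i$ computes

$$
c_i^k=\mathrm{Clip}_{\tau_k}\big(\nabla f_i(x^k)-g_i^{k-1}\big)
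$$

and transmits $c_i^k/\tau_k$ with weight $\beta_k$, as in (1). The server multiplies the total it receives by $\tau_k/(n\beta_k)$ and calls the result $\hat c^k$. There are two ways to continue.

- *Clipped gradient descent* keeps $g_i^k=0$ and sets $\hat g^k=\hat c^k$.
- *Error feedback* sets $g_i^k=g_i^{k-1}+c_i^k$ and $\hat g^k=\hat g^{k-1}+\hat c^k$.

Both take the step $x^{k+1}=x^k-\gamma\hat g^k/\|\hat g^k\|$ and output a uniformly random point among $x^1,\dots,x^K$.

**Proposition 1.** *Let Assumption 1 hold with $S\le R\le S/\rho$. In either model, there are parameters with $\sum_k\beta_k^2\le\mu^2$ for which:*

1. *Clipped gradient descent has $\mathrm E\|\nabla f(\hat x)\|\le C(S\rho^{1/3}+\sqrt{SR\rho})$. Under Assumption 2, the first term can be dropped.*
2. *Error feedback has $\mathrm E\|\nabla f(\hat x)\|\le C(S\rho^{1/2}+R\rho)$.*

The second method is α-NormEC with clipping and a privatized first message, and the proof follows Shulgin et al. (2025a). We include it so that the comparison assumes no free initialization. It fails to be memoryless for one reason: the center $g_i^{k-1}$ is computed from data that carry no noise.

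## 4 Lower Bound in the Non-private Setting

A *channel* is a family of positive densities $p(\cdot\mid\theta)$, $\theta\in\mathbb R^d$, that are continuously differentiable in $\theta$ and satisfy $\int\nabla_\theta p=0$. Its *cost* is the largest trace of its Fisher information:

$$
J=\sup_\theta\int\frac{\|\nabla_\theta p(\cdot\mid\theta)\|^2}{p(\cdot\mid\theta)} .
$$

For example, $\mathcal N(M(\theta),I)$ has cost $\sup_\theta\|\nabla M(\theta)\|_F^2$.

A *channel algorithm* for an objective $F$ runs for finitely many rounds. In each round it chooses a point $x^k$ and a channel $p_k$ of cost $J_k$, and it observes a sample from $p_k(\cdot\mid\nabla F(x^k))$. It may be adaptive and randomized. Its *total cost* is the supremum of $\sum_kJ_k$ over all runs.

**The hard function.** For $0<a<b$, fix a smooth function $\chi_{a,b}$ that equals $1$ on $(-\infty,a]$, equals $0$ on $[b,\infty)$, and has negative derivative in between. For a vector $v$ of any dimension, put

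$$
P(v)=\chi_{\frac1{16},4}(\|v\|),\quad W(v)=\chi_{\frac1{16},\frac12}(\|v\|),\quad \Gamma(v)=\chi_{\frac18,\frac14}(\|v\|),\quad Q(v)=\int_0^{\|v\|}(1-\chi_{1,2}(r))\,dr .
$$

Let $\ell=\lceil14\ln d\rceil$, and let $T\ge1$ be an integer with $\ell T+1\le d/2$. Split $x=(w,y_0,y_1,\dots,y_T)$, where $y_0\in\mathbb R$, $y_1,\dots,y_T\in\mathbb R^\ell$, and $w\in\mathbb R^m$ with $m\ge d/2$.

The *keys* are independent uniform unit vectors $u_1,\dots,u_T\in\mathbb R^m$ and $v_1,\dots,v_T\in\mathbb R^\ell$. For $1\le t\le T$, define

$$
\vartheta_t=\tfrac\pi2\big(1-\Gamma(y_t-v_t)\big),\qquad \Lambda_t=\prod_{1\le s<t}\cos^2\vartheta_s,\qquad \lambda_t=\Lambda_t\sin^2\vartheta_t,
$$

$$
E_t=P(w-u_t)+\Gamma(w-u_t)P(y_t-v_t).
$$

Note that $\sum_t\lambda_t\le1$. With $r_0=6\sqrt{T+2}$ and $\omega(x)=\chi_{1,2}(\|x\|/r_0)$, set

$$
H=\sum_{t=1}^T\lambda_tE_t+C_0\sum_{t=1}^TW(y_t-v_t),\qquad F=Q(w)+\sum_{t=0}^TQ(y_t)-\omega H. \tag{3}
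$$

The weights $\lambda_t$ select the first block $y_t$ that is not yet at its key. The term $E_t$ then pulls $w$ to $u_t$. Only when $w$ arrives does it pull $y_t$ to $v_t$. The narrow well $W$ holds $y_t$ there, which frees $w$ for the next stage.

**Lemma 1.** *There are absolute constants $C_0,c_0>0$ such that, for all keys:*

1. *$\|\nabla^2F(x)\|\le C$, $\|\nabla F(x)\|\le C\sqrt T$ and $F(x)\ge\|x\|-CT$ for all $x$.*
2. *If $\|\nabla F(x)\|<c_0$, then $\|y_t-v_t\|\le1/8$ for all $1\le t\le T$.*

**Theorem 1 (Non-private setting).** *Let $\kappa\in(0,1]$. Every channel algorithm of total cost at most $\kappa d^2T$ satisfies*

$$
\Pr\big(\|\nabla F(\hat x)\|<c_0\big)\le C(\sqrt\kappa+1/d),
$$

*where the probability includes the choice of keys.*

Rescaling gives the following form.

**Corollary 1 (Non-private setting).** *Let $\eta\le cS$, $d\ge2$ and $d\ge C(L\Delta/\eta^2)\ln d$. Suppose that a channel algorithm finds $\hat x$ with $\|\nabla f(\hat x)\|\le\eta$, with probability at least $1/2$, for every $L$-smooth $f$ with $f(x^0)-\inf f\le\Delta$. Then its total cost is at least $c\,d^2L\Delta/\eta^4$.*

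*In particular, if gradients are observed with independent noise $\mathcal N(0,\sigma^2I/d)$, then $c\,\sigma^2L\Delta/\eta^4$ queries are needed.*

Additive noise preserves the smoothness of every sample loss. Thus $\eta^{-4}$ is the correct rate in the single-evaluation setting of Arjevani et al. (2023).

**Proof outline.** The output has only $d$ coordinates, but the algorithm must learn $T$ vectors of dimension at least $d/2$ to produce it. Because $\sum_t\lambda_t\le1$, the cost of each query is shared among the stages. Some stage therefore receives expected cost at most $\kappa d^2$. That is too little to locate $u_t$, so $v_t$ stays hidden.

The algorithm may make arbitrarily many cheap queries, so it may visit every region. We therefore bound the cost it spends near the keys instead of the probability that it goes there.

## 5 Lower Bound in the DP Setting

**Theorem 2 (DP setting).** *There are absolute constants $c,C_\star>0$ with the following property. Let $\mu\le2$, $S\le R\le S/\rho$, and*

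$$
d\ge C_\star\max\big\{\rho^{-1}\ln(nd),\ R^2/S^2\big\}. \tag{4}
$$

*For every method in setting (A), (B) or (C):*

1. *Some problem satisfying Assumption 1 has $\mathrm E\|\nabla f(\hat x)\|\ge c\,S\rho^{1/3}$. In this problem, all clients have the same gradient at $x^0$.*
2. *Some problem satisfying Assumptions 1 and 2 has $\mathrm E\|\nabla f(\hat x)\|\ge c\sqrt{SR\rho}$.*

For constant $\mu$ and $R/S$, condition (4) allows $n$ up to about $d^3$ in the local model and $d^{3/2}$ in the central model, ignoring logarithms.

**Utility guarantees.** Clipped gradient descent belongs to setting (A) in the local model. Under (4), with the parameters of Appendix B, it belongs to setting (B) in both models. Proposition 1 therefore matches Theorem 2.

**Corollary 2 (Exact trade-off).** *Under the hypotheses of Theorem 2, the smallest worst-case value of $\mathrm E\|\nabla f(\hat x)\|$ over methods in setting (A), or in setting (B), is*

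$$
\Theta\big(S\rho^{1/3}+\sqrt{SR\rho}\big)\ \text{ under Assumption 1},\qquad \Theta\big(\sqrt{SR\rho}\big)\ \text{ under Assumptions 1 and 2}.
$$

**Comparison with error feedback.** Take $S=R=1$ and stay in the range (4). Under Assumption 1, reaching accuracy $\eta$ in the local model takes order $d/(\mu^2\eta^6)$ clients without memory. With error feedback, $O(d/(\mu^2\eta^4))$ clients suffice. In the central model, the two counts are $\sqrt d/(\mu\eta^3)$ and $\sqrt d/(\mu\eta^2)$.

**Correlated noise does not close the gap.** Suppose that every client participates in every round, and that the noise has covariance $\Sigma\otimes I$ across rounds. Calibrating it to all sequences of unit-norm updates requires $s^\top\Sigma^{-1}s\le\mu^2$ for all $s\in\{\pm1\}^K$.

Fact 6 in Appendix A gives a diagonal matrix $D_0\succeq\Sigma^{-1}$ with trace at most $\frac\pi2\mu^2$. Then $\Sigma\succeq D_0^{-1}$. So the noise is a sum of noise that is independent across rounds and a remainder that the server can generate itself. Theorem 2 applies with $\mu$ replaced by $\sqrt{\pi/2}\,\mu$, provided this value is at most $2$.

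**Proof outline.** We give client $i$ the loss $F(x)+\langle b_i,x\rangle$ near the hard region, where $b_i$ is a Gaussian vector of norm about $\zeta$. Placing that region at distance of order $T$ from $x^0$ lets $\zeta$ grow to $T$ without violating smoothness. Error feedback cancels $b_i$, because it takes differences before adding noise. In settings (A)–(C), the vectors $b_i$ instead act as noise and limit the total cost to $Cd^2/(\rho\zeta)^2$. Theorem 1 then applies with $T$ of order $\rho^{-2/3}$.

**The restrictions cannot all be dropped.** The next method reads individual messages, uses oscillating operators, and queries clients repeatedly. It lies outside all three settings.

**Proposition 2.** *Consider the local model with $\mu=1$, $n\ge2$ and $\rho\le1$. There is a memoryless method, satisfying the per-client budget, such that $\mathrm E\|\nabla f(\hat x)\|\le C(S\rho^{1/2}\ln^{3/2}n+R\rho)$ under Assumption 1.*

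This method recovers gradient differences at the server. It uses random Fourier features (Rahimi and Recht, 2007) in the spirit of modulo quantization (Mayekar et al., 2021).

## 6 Conclusion

We determined the privacy–utility trade-off of DP-SGD and its clipped and normalized variants for smooth non-convex losses in high dimension. Within these classes, plain clipping is optimal up to a constant, while error feedback improves the exponent.

The lower bounds have three limits. They require the dimension condition (4). In the central model, they cover regular operators only. They also do not cover messages built from several gradients, which can implement gradient differences directly. In particular, we do not settle whether ordinary local training improves on $\rho^{1/3}$.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.
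- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.
- G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.
- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
- Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.
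- Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: differentially private deep learning made easier and stronger. NeurIPS, 2023.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. NeurIPS, 2020.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- A. Fazla et al. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.
- R. Islamov et al. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025.
- P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
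- S. Khirirat et al. Clip21: error feedback for gradient clipping. arXiv:2305.18929, 2023.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML, 2023.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.
- P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: efficient distributed mean estimation with side information. AISTATS, 2021.
- T. Murata, T. Suzuki. DIFF2: differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.
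- W. Ou, A. Paudice. Finding stationary points in fixed dimension. arXiv:2612.42959, 2027.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
- E. Shulgin, S. Khirirat, P. Richtárik. Smoothed normalization for efficient distributed private optimization. arXiv:2502.13482, 2025a.
- E. Shulgin, G. Malinovsky, S. Khirirat, P. Richtárik. First provable guarantees for practical private FL: beyond restrictive assumptions. arXiv:2512.21521, 2025b.
- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
- D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: faster and more general. NIPS, 2017.
- X. Yang, H. Zhang, W. Chen, T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033, 2022.

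## A Basic Facts

**Fact 1.** Let $u$ be uniform on the unit sphere of $\mathbb R^m$. For every $w$, $\Pr(\|w-u\|\le1/2)\le e^{-3m/8}$.

Indeed, the event implies $\langle u,w/\|w\|\rangle\ge\sqrt3/2$. For a unit vector $e$, the cap $\{\langle u,e\rangle\ge a\}$ has measure at most $e^{-ma^2/2}$ (Ball, 1997).

**Fact 2.** Let $u$ be as above with $m\ge4$. Let $\Pi$ have a positive conditional density $p_u$ that is continuously differentiable in $u$. Then the mutual information satisfies

$$
I(u;\Pi)\le\tfrac1m\,\mathrm E\|\nabla_u\ln p_u(\Pi)\|^2 .
$$

To see this, apply the spherical log-Sobolev inequality $\mathrm{Ent}(h^2)\le\frac4m\mathrm E\|\nabla h\|^2$ (Bakry et al., 2014) to $h(u)=\sqrt{p_u(\pi)}$, and integrate over $\pi$.

**Fact 3.** For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal E$, data processing gives

$$
\mathbb P(\mathcal E)\ln\frac1{\mathbb P'(\mathcal E)}\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\ln2 .
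$$

**Fact 4.** Consider two runs of a channel algorithm with a common stopping rule. After the same history, let the channel inputs be $\theta_k$ in one run and $\theta_k'$ in the other. Suppose that $\sum_kJ_k\|\theta_k-\theta'_k\|^2\le a$ along every history, where the sum is over answered queries. Then the total variation distance between the runs is at most $\sqrt a/2$.

*Proof.* Integrating $\nabla_\theta\sqrt{p_k}$ along a segment gives

$$
h_k:=1-\int\sqrt{p_k(\cdot\mid\theta_k)\,p_k(\cdot\mid\theta_k')}\le \tfrac18J_k\|\theta_k-\theta_k'\|^2 .
$$

Induct on the number of rounds, using $(1-h)(1-h')\ge1-h-h'$. This shows that the Hellinger affinity of the runs is at least $1-a/8$. Total variation is at most $\sqrt{2(1-\text{affinity})}$. ∎

**Fact 5.** For $b\sim\mathcal N(0,\sigma^2I)$, any nonzero matrix $A$ and any vector $h$,

$$
\Pr\big(\|A(b-h)\|\le\tfrac\sigma2\|A\|_F\big)\le\exp\big(-\|A\|_F^2/(8\|A\|^2)\big).
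$$

By Anderson (1955), the probability is largest at $h=0$. Laurent and Massart (2000, Lemma 1) show that

$$
\Pr\big(\sigma^{-2}\|Ab\|^2\le\|A\|_F^2-2\|A^\top A\|_F\sqrt t\big)\le e^{-t}.
$$

Now use $\|A^\top A\|_F\le\|A\|\|A\|_F$ and take $t=9\|A\|_F^2/(64\|A\|^2)$.

**Fact 6.** For every $M\succeq0$, there is a diagonal $D_0\succeq M$ with $\operatorname{tr}D_0\le\frac\pi2\max_{s\in\{\pm1\}^K}s^\top Ms$. This is the dual form of the $\pi/2$ theorem of Nesterov (1998).

## B Proof of Proposition 1

Let $e^k=\hat g^k-\nabla f(x^k)$. Smoothness and the normalized step give

$$
f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|e^k\|+L\gamma^2/2 .
$$

Take $\gamma=S/(L\sqrt K)$ and sum over $k$:

$$
\mathrm E\|\nabla f(\hat x)\|\le\frac{3S}{2\sqrt K}+2\max_k\mathrm E\|e^k\|. \tag{5}
$$

In both models, the noise in $\hat c^k$ has second moment $\tau_k^2\rho^2\mu^2/\beta_k^2$.

**Clipped gradient descent.** The iterates stay within distance $K\gamma$ of $x^0$. So the threshold $\tau_k=R+S\sqrt K$ never clips. With $\beta_k^2=\mu^2/K$, the right side of (5) is at most

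$$
\frac{3S}{2\sqrt K}+2R\rho\sqrt K+2S\rho K .
$$

Choose $K=\lceil\min\{\rho^{-2/3},S/(R\rho)\}\rceil$. Under Assumption 2, take $\tau_k=R$, which removes the last term, and choose $K=\lceil S/(R\rho)\rceil$.

**Error feedback.** Take $\tau_1=R$ and $\beta_1^2=\mu^2/2$. For $k\ge2$, take $\tau_k=L\gamma$ and $\beta_k^2=\mu^2/(2K)$. By induction, $g_i^k=\nabla f_i(x^k)$ for all $k\ge1$. Thus $e^k$ is the accumulated noise, and $\mathrm E\|e^k\|^2\le2\rho^2(R^2+KS^2)$. Choose $K=\lceil1/\rho\rceil$ in (5). ∎

## C Proof of Lemma 1

The functions $P,W,\Gamma,Q$ are radial and constant near the origin. Their gradients and Hessians are bounded by absolute constants.

**Step 1) Bound the derivatives of the weights.** Move along a unit direction whose $y_t$-block is $h_t$, and denote derivatives by dots. Then $|\dot\vartheta_t|\le C\|h_t\|$, $|\ddot\vartheta_t|\le C\|h_t\|^2$, and $\sum_t\|h_t\|^2\le1$.

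Let $\phi=\bigotimes_{t=1}^T(\cos\vartheta_t,\sin\vartheta_t)$, a unit vector indexed by $\{0,1\}^T$. For $U\subseteq\{1,\dots,T\}$, obtain $\phi_U$ by replacing each factor with $t\in U$ by $(-\sin\vartheta_t,\cos\vartheta_t)$. The vectors $\phi_U$ are orthonormal, and

$$
\dot\phi=\sum_t\dot\vartheta_t\phi_{\{t\}},\qquad
\ddot\phi=\sum_t\ddot\vartheta_t\phi_{\{t\}}-\Big(\sum_t\dot\vartheta_t^2\Big)\phi+2\sum_{s<t}\dot\vartheta_s\dot\vartheta_t\phi_{\{s,t\}} .
$$

Hence $\|\dot\phi\|,\|\ddot\phi\|\le C$.

The weight $\lambda_t$ is the sum of the squared entries of $\phi$ over strings whose first $1$ is in position $t$. These sets of strings are disjoint. By Cauchy–Schwarz,

$$
\sum_t|\dot\lambda_t|\le2\|\dot\phi\|\le C,\qquad \sum_t|\ddot\lambda_t|\le2\|\dot\phi\|^2+2\|\ddot\phi\|\le C. \tag{6}
$$

In particular, $\Lambda_t=1-\sum_{s<t}\lambda_s$ is nonnegative and $C$-smooth. This implies

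$$
\|\nabla\Lambda_t\|^2\le C\Lambda_t. \tag{7}
$$

**Step 2) Prove the first claim.** Each $E_t$ has bounded value, gradient and Hessian. By (6), so do $\sum_t\lambda_tE_t$ and all its partial sums. Let $C'$ bound the gradient of the full sum. Choose $C_0$ so that $C_0|\chi'_{1/16,1/2}|\ge C'+1$ on $[1/8,1/4]$.

The wells act on separate blocks. Therefore $0\le H\le CT$, $\|\nabla H\|\le C\sqrt T$ and $\|\nabla^2H\|\le C$. Also $\|\nabla\omega\|\le C/\sqrt T$ and $\|\nabla^2\omega\|\le C/T$. The product rule gives the derivative bounds for $F$. The lower bound on $F$ follows from $Q(v)\ge\|v\|-2$.

**Step 3) Exclude points with a large block.** Suppose some block of $x$ has norm greater than $5$. Then $H$ is locally independent of that block. In its outward direction, $Q$ has derivative $1$ and $\omega$ does not increase. Hence $\|\nabla F(x)\|\ge1$.

We may therefore assume that all blocks have norm at most $5$. Then $\omega=1$ near $x$.

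**Step 4) Exclude points with an unfinished stage.** Let $u$ be a unit vector and let $\|v-u\|\ge1/8$. Write $\partial$ for the derivative at $v$ in the direction away from $u$.

We have $\partial Q(v)\ge0$, because $\nabla Q(v)\ne0$ only when $\|v\|>1$. If $\|v-u\|\ge3$, then $\|v\|\ge2$ and $\partial Q(v)\ge\frac{\|v\|-1}{\|v\|+1}\ge\frac13$. If $\|v-u\|\le3$, then $-\partial P(v-u)\ge c$. So there is $c_0\in(0,1]$ with

$$
\partial\big[Q(v)-P(v-u)\big]\ge c_0. \tag{8}
$$

Now suppose that $r:=\|y_t-v_t\|>1/8$ for some $t\ge1$, and take the first such $t$.

If $r\le1/4$, the derivative of $F$ in $y_t$, directed away from $v_t$, is at least $(C'+1)-C'=1$.

If $r>1/4$, then $\lambda_t=1$ and all other weights vanish. Every weight is at an endpoint of $[0,1]$, so its gradient is zero. Hence $\nabla\sum_s\lambda_sE_s=\nabla E_t$, and there are two cases.

- If $\|w-u_t\|\ge1/8$, move $w$ away from $u_t$. The term $-\Gamma(w-u_t)P(y_t-v_t)$ does not decrease, so (8) gives a derivative of at least $c_0$.
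- Otherwise $\Gamma(w-u_t)=1$. Move $y_t$ away from $v_t$. The term $-C_0W(y_t-v_t)$ does not decrease, so (8) again gives at least $c_0$.

In every case, $\|\nabla F(x)\|\ge c_0$. ∎

## D Proof of Theorem 1

Fix the algorithm's internal randomness. We may assume that $d$ exceeds an absolute constant, since otherwise the claim is trivial.

**Step 1) Select a stage with small cost.** Since $\sum_t\lambda_t\le1$, there is a fixed $t$ with

$$
\mathrm E\sum_kJ_k\lambda_t(x^k)\le\kappa d^2. \tag{9}
$$

Define

$$
\mathcal D_u=\{x:\|w-u_t\|\le\tfrac12\},\qquad \mathcal D_v=\{x:\|y_t-v_t\|\le\tfrac12\},\qquad \mathcal D=\mathcal D_u\cup\mathcal D_v .
$$

By Lemma 1, it suffices to bound $\Pr(\hat x\in\mathcal D)$.

Define a comparison function $F^0$ by replacing $H$ in (3) with

$$
H^0=\sum_{s<t}\lambda_sE_s+\Lambda_tP(w-u_t)+C_0\sum_{s\ne t}W(y_s-v_s).
$$

It has three properties.

- **(i)** On the open complement of $\mathcal D$, we have $F=F^0$ and $\lambda_t=\Lambda_t$.
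- **(ii)** Everywhere, $\|\nabla F-\nabla F^0\|\le C$. Indeed, $H-H^0$ contains only one well, so its value and gradient are bounded by (6).
- **(iii)** $F^0$ does not depend on $v_t$. It depends on $u_t$ only through $-\omega\Lambda_tP(w-u_t)$. By (7), the Jacobian of $\nabla F^0(x)$ with respect to $u_t$ has squared operator norm at most $C\Lambda_t(x)$.

Write $\mathbb P$ and $\mathbb P^0$ for the joint laws of the keys and the run on $F$ and on $F^0$, respectively.

**Step 2) Pass to the comparison function.** Put

$$
X_k=\sum_{j\le k}J_j\Lambda_t(x^j),\qquad V_k=\sum_{j\le k}J_j\mathbf 1\{x^j\in\mathcal D\},\qquad \bar X=2\sqrt\kappa\,d^2 .
$$

Given the keys, $X_k$ and $V_k$ are known before the $k$-th answer. Stop the run just before the first answer for which $X_k>\bar X$ or $V_k>\kappa$.

Let $\mathcal G$ be the event that the run is stopped with $V_k>\kappa$, or that it is never stopped and $\hat x\in\mathcal D$.

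Suppose that the unstopped run has $\hat x\in\mathcal D$ but $\mathcal G$ fails. Then, at the stopping round, $X_k>\bar X$ and $V_k\le\kappa$. Property (i) gives $\lambda_t\ge\Lambda_t-\mathbf 1_{\mathcal D}$, so

$$
\sum_jJ_j\lambda_t(x^j)>\bar X-\kappa\ge\sqrt\kappa\,d^2 .
$$

By (9) and Markov's inequality, this has probability at most $\sqrt\kappa$.

Before the stop, the answered queries in $\mathcal D$ have total cost at most $\kappa$. For fixed keys, properties (i) and (ii) allow us to apply Fact 4 with $a=C\kappa$. The event $\mathcal G$ is determined by the keys and the stopped run. Therefore

$$
\mathbb P(\hat x\in\mathcal D)\le C\sqrt\kappa+\mathbb P^0(\mathcal G). \tag{10}
$$

**Step 3) Bound the information about the large key.** Work under $\mathbb P^0$, and condition on all keys except $u_t$ and $v_t$. Let $\Pi$ consist of the answers received before the first round with $X_k>\bar X$. If there is no such round, $\Pi$ contains all answers.

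This stopping rule involves neither $u_t$ nor $v_t$. In particular, $\Pi$ is independent of $v_t$ by (iii).

The score of $\Pi$ with respect to $u_t$ is a sum of martingale differences, one for each answer. By (iii), the $k$-th has conditional second moment at most $CJ_k\Lambda_t(x^k)$. These bounds sum to at most $C\bar X$. Fact 2 gives

$$
I(u_t;\Pi)\le C\bar X/m\le C\sqrt\kappa\,d. \tag{11}
$$

**Step 4) Bound the cost spent near the keys.** The answers $\Pi$ determine the measure

$$
\nu=\frac1\kappa\sum_kJ_k\,\delta_{x^k}+\delta_{\hat x},
$$

where $\delta_x$ is a unit point mass. The sum runs up to and including the query at which the rule of Step 3 stops. The last term is present only if that rule never stops the run.

The total mass is at most $d^2T+1\le d^3$. On $\mathcal G$ we have $\nu(\mathcal D)\ge1$, so $\nu(\mathcal D_v)\ge1/2$ or $\nu(\mathcal D_u)\ge1/2$.

Since $v_t$ is independent of $\Pi$, Fact 1 and Markov's inequality give

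$$
\mathbb P^0\big(\nu(\mathcal D_v)\ge\tfrac12\big)\le2d^3e^{-3\ell/8}\le1/d .
$$

If $u_t$ were independent of $\Pi$, the same argument would bound the probability of $\nu(\mathcal D_u)\ge1/2$ by $2d^3e^{-3m/8}\le e^{-m/4}$. Apply Fact 3 to the joint law of $(u_t,\Pi)$ and the product of its marginals. With (11), this gives

$$
\mathbb P^0\big(\nu(\mathcal D_u)\ge\tfrac12\big)\le\frac{C\sqrt\kappa\,d+\ln2}{m/4}\le C(\sqrt\kappa+1/d).
$$

Average over the other keys and substitute into (10). ∎

## E Proof of Corollary 1

We use the following rescaling here and in Appendix F. Let $g$ be $C$-smooth with initial gap at most $CT$. Put $L'=L/C$ and $a=cS/\sqrt T$, and define

$$
\tilde g(x)=\frac{a^2}{L'}\,g\Big(\frac{L'x}{a}\Big). \tag{12}
$$

Then $\tilde g$ is $L$-smooth, and its gap is at most $\Delta$ when $c$ is small enough. Its gradients are $a$ times those of $g$. A translation moves its starting point to the prescribed $x^0$.

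Apply this to $F$, started at the origin. Choose $T$ of order $S^2/\eta^2$ so that $c_0a>\eta$. A channel of cost $J$ for $\tilde F$ has cost $a^2J$ for $F$. By Theorem 1, success probability $1/2$ requires total cost at least $cd^2T/a^2\ge cd^2S^2/\eta^4$.

Finally, one observation with noise $\mathcal N(0,\sigma^2I/d)$ has cost $d^2/\sigma^2$. ∎

## F Proof of Theorem 2

**Step 1) Construct the client losses.** Let $C_1\ge1$ be an absolute constant, fixed in Step 2. We choose $C_\star$ afterwards. Put $D=2r_0+T$, and use the following parameters for the two parts of the theorem.

| | $T$ | $\zeta$ | $\pi(x)$ |
|---|---|---|---|
| Part 1 | $\lceil C_1\rho^{-2/3}\rceil$ | $T$ | $\chi_{1,2}(\lVert x\rVert/D)\,x$ |
| Part 2 | $\lceil C_1S/(R\rho)\rceil$ | $\sqrt T\,R/S$ | $x$ |

Since $\mu\le2$, both models have $n\ge\sqrt d/(2\rho)$. Together with (4), this gives in both parts

$$
T\zeta^2\rho^2\ge C_1^2,\qquad T\le2C_1/\rho,\qquad \zeta^2/n\le8C_1^2/\sqrt{C_\star}. \tag{13}
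$$

For large $C_\star$, we also have $\ell T+1\le d/2$, so $F$ is defined.

Let $\sigma=\zeta/\sqrt d$. Draw $b_1,\dots,b_n\sim\mathcal N(0,\sigma^2I)$, independently of each other and of the keys. Set

$$
f_i(x)=F(x)+\langle b_i,\pi(x)\rangle .
$$

The starting point $x^0$ has $y_0=2D$ and all other blocks zero.

Let $\bar b=\frac1n\sum_ib_i$. Call $b$ *good* if $\max_i\|b_i\|\le2\zeta$ and $\|\bar b\|\le2\zeta/\sqrt n$. By Gaussian concentration, this has probability at least $1-(n+1)e^{-d/2}\ge7/8$. For good $b$ and large $C_\star$, the following hold.

- Each $f_i$ is $C$-smooth. In Part 1, the added term has Hessian norm at most $C\|b_i\|/D\le C$. In Part 2, it is linear.
- By (13), $\|\bar b\|\le1$ and $\|\nabla f-\nabla F\|\le C\|\bar b\|\le c_0/2$ everywhere.
- Since $\|\pi(x)\|\le\|x\|$, Lemma 1 gives $\inf f\ge-CT$. Also $f(x^0)\le4D\le CT$.
- In Part 1, all clients have the same unit gradient at $x^0$. In Part 2, $\|\nabla f_i\|\le C\sqrt T\,R/S$ everywhere.

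Apply the rescaling (12) to all $f_i$. For small enough $c$, the rescaled losses satisfy Assumption 1, and in Part 2 also Assumption 2. Rescaling preserves each of settings (A)–(C), so we may work with the unscaled losses.

It now suffices to prove $\Pr(\mathcal E)\ge e^{-4}$, where

$$
\mathcal E=\{b\text{ is good and }\|\nabla F(\hat x)\|\ge c_0\}.
$$

Indeed, some fixed good instance then has rescaled expected error at least $e^{-4}ac_0/2\ge cS/\sqrt T$. This is the claimed bound in both parts.

**Step 2) Reduce to channel algorithms.** If $\|x\|\le D$, then $\nabla f_i(x)=\nabla F(x)+b_i$. If $\|x\|>D$, then $\nabla f_i(x)$ does not depend on the keys. Rounds of the second kind can be simulated at zero cost.

In each setting, we construct an *auxiliary run* that is a channel algorithm for $F$ with total cost at most

$$
\frac{Cd}{\rho^2\sigma^2}=\frac{Cd^2}{\rho^2\zeta^2}\le\frac{C}{C_1^2}\,d^2T. \tag{14}
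$$

Fix $C_1$ so large that Theorem 1 bounds its success probability by $1/8$, once $C_\star$ and hence $d$ are large. Then $\mathcal E$ has probability at least $3/4$ in the auxiliary run. It remains to construct that run and compare it with the real one.

**Step 3) Setting (A).** Equivalently, the server observes

$$
n^{-1/2}\sum_i\beta_i^k\Psi_i^k(\nabla f_i(x^k))+\xi^k
$$

with $\xi^k$ standard Gaussian. In the auxiliary run, replace each $\Psi_i^k(\nabla f_i(x^k))$ by its expectation $\bar\Psi_i^k$ over an independent copy of $b_i$.

Let $\|\Psi\|\le1$ and let $z$ be standard Gaussian. The map $\theta\mapsto\mathrm E\Psi(\theta+\sigma z)$ is smooth, with Jacobian $\sigma^{-1}\mathrm E[\Psi(\theta+\sigma z)z^\top]$. The coordinates of $z$ are orthonormal in $L^2$. By Bessel's inequality, this Jacobian has Frobenius norm at most $1/\sigma$.

Round $k$ therefore costs at most

$$
\frac{(\sum_i\beta_i^k)^2}{n\sigma^2}\le\frac{\sum_i(\beta_i^k)^2}{\sigma^2}.
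$$

Summing over $k$ gives (14).

Let $\tilde{\mathbb P}$ and $\mathbb P$ be the joint laws of the keys, the $b_i$ and the run, in the auxiliary and real cases. Under $\tilde{\mathbb P}$, the $b_i$ are independent of everything else. The chain rule for KL divergence gives

$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac1{2n}\,\tilde{\mathrm E}\sum_k\Big\|\sum_i\beta_i^k\big(\Psi_i^k(\nabla f_i(x^k))-\bar\Psi_i^k\big)\Big\|^2\le\frac1{2n}\,\tilde{\mathrm E}\sum_{k,i}(\beta_i^k)^2\le\frac{\mu^2}2\le2 .
$$

The cross terms vanish because, given the keys and the auxiliary run, the summands are independent and centered. Since $\tilde{\mathbb P}(\mathcal E)\ge3/4$, Fact 3 yields $\mathbb P(\mathcal E)\ge e^{-4}$.

**Step 4) Setting (B).** Consider an operator $N(A(g-h))$ used at a point with $\|x^k\|\le D$. Put $r=\sigma\|A\|_F/2$, and replace $N$ by

$$
\tilde N(a)=\min\{1,\|a\|/r\}\,N(a).
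$$

For $\|a\|\ge\|a'\|$, inequality (2) gives

$$
\|\tilde N(a)-\tilde N(a')\|\le\frac{\|a\|}r\|N(a)-N(a')\|+\frac{\|a-a'\|}r\le\frac3r\|a-a'\| .
$$

To obtain the auxiliary run, also convolve $\tilde N$ with a narrow smooth kernel. This preserves the Lipschitz bound. By (1), we can make the uniform approximation error so small that the law of the run changes by at most $1/8$ in total variation.

Each resulting operator has Jacobian of Frobenius norm at most $3\|A\|_F/r=6/\sigma$. Treat the $b_i$ as internal randomness of the channel algorithm. Round $k$ then costs at most $36\sum_i(\beta_i^k)^2/\sigma^2$ in the local model, and at most $36(\sum_i\beta_i^k)^2/\sigma^2$ in the central model. This gives (14).

Couple the real run with the run that uses $\tilde N$ before convolution, using the same randomness. They agree unless the real run has the following event $\mathcal B_i$ for some $i$:

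$$
\big\|A_i^k\big(\nabla F(x^k)+b_i-h_i^k\big)\big\|<\tfrac\sigma2\|A_i^k\|_F\quad\text{for some }k .
$$

For fixed keys and $b$, this is an event about the list $(x^k,A_i^k,h_i^k)$, which is $(\epsilon,\delta)$-DP.

Compare with the neighboring problem in which client $i$ holds $F$. There the list is independent of $b_i$. Averaging over $b_i$ and using Fact 5, the event has probability at most $Ke^{-\epsilon}/(8nK)$ in that problem. In the real problem, privacy therefore gives

$$
\Pr(\mathcal B_i)\le\frac1{8n}+\delta\le\frac1{4n}.
$$

A union bound yields $\Pr(\mathcal E)\ge\frac34-\frac18-\frac14=\frac38$.

**Step 5) Setting (C).** When client $i$ is queried, $b_i$ is independent of the past. The real run is thus already a channel algorithm.

Let $q(\cdot\mid g)$ be the density of the randomizer on input $g$, relative to its law on input $0$. Privacy gives $q\in[e^{-\epsilon},e^\epsilon]$. The channel is $p(\cdot\mid\theta)=\mathrm E\,q(\cdot\mid\theta+\sigma z)$. By Bessel's inequality and $\epsilon\le2$,

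$$
\|\nabla_\theta p\|^2=\sigma^{-2}\big\|\mathrm E[(q-p)z]\big\|^2\le\sigma^{-2}\operatorname{Var}(q)\le C\epsilon^2p^2/\sigma^2 .
$$

Each message costs at most $C\epsilon^2/\sigma^2$, and there are at most $n$ messages. This gives (14), and hence $\Pr(\mathcal E)\ge3/4$. ∎

## G Proof of Proposition 2

Take $K=\lceil1/\rho\rceil\le n$ normalized steps, as in Appendix B. Obtain $\hat g^1$ by clipping at $R$ with weight $1/\sqrt2$. Its error has second moment $2R^2\rho^2$.

For each $k\ge2$, sample $M=\lceil n/K\rceil$ clients uniformly with replacement. They are used to estimate $\nabla f(x^k)-\nabla f(x^{k-1})$.

**Step 1) Estimate one difference.** Let $b=2L\gamma\sqrt{\ln n}$. The triangle wave

$$
\psi(t)=b\sum_{j=1,3,5,\dots}\frac{8}{\pi^2j^2}(-1)^{(j-1)/2}\sin\frac{\pi jt}{2b}
$$

has slope $\pm1$ almost everywhere and equals $t$ on $[-b,b]$.

For a sampled client $i$, draw $z\sim\mathcal N(0,I)$, and draw an odd $j$ with probability $8/(\pi j)^2$. Use the operator

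$$
\Psi(g)=\exp\Big(\mathrm i\,\frac{\pi j}{2b}\langle z,g\rangle\Big)\in\mathbb C\cong\mathbb R^2 .
$$

In two separate rounds, query this client at $x^{k-1}$ and at $x^k$ with weight $\beta\le1$. Call the messages $Y$ and $Y'$, and form

$$
U=(-1)^{(j-1)/2}\,b\,\beta^{-2}\operatorname{Im}(Y'\overline Y)\,z .
$$

Let $a_i=\nabla f_i(x^k)-\nabla f_i(x^{k-1})$, so that $\|a_i\|\le L\gamma$. Given $i$ and the past, Gaussian integration by parts gives

$$
\mathrm EU=\mathrm E\big[z\,\psi(\langle z,a_i\rangle)\big]=a_i\,\mathrm E\psi'(\langle z,a_i\rangle).
$$

The Gaussian tail bound then gives $\|\mathrm EU-a_i\|\le4L\gamma/n^2$. Also $\mathrm E\|U\|^2\le9b^2d/\beta^4$. The server obtains $\hat g^k$ by adding the average of the $M$ vectors $U$ to $\hat g^{k-1}$.

**Step 2) Check the budget.** At most $2n$ indices are sampled in total. For an absolute constant $C_2\ge1$, with probability at least $1-1/n$ no client is sampled more than $C_2\ln n$ times. Draw the indices in advance, and output $x^0$ without any queries if this fails.

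With $\beta^2=1/(4C_2\ln n)$, each client's squared weights sum to at most $1$. The exceptional case adds at most $\sqrt2\,S/n$ to the expected error, so it suffices to analyze the process without this check.

**Step 3) Bound the error.** The centered errors of the increments are martingale differences. Their sum has second moment at most

$$
\frac{9Kb^2d}{M\beta^4}\le CKS^2\rho^2\ln^3n\le CS^2\rho\ln^3n .
$$

The accumulated bias is at most $4KL\gamma/n^2\le4S\sqrt\rho$. Substituting these bounds into (5) proves the claim. ∎
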